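# Convergence of Spectral Rounding: A Short Proof with an Explicit Rate

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We give a short proof of Miller and Tolliver's theorem that spectral rounding converges: if the second eigenvalue of the normalized Laplacian is less than 1, then repeated reweighting drives it to zero. The proof sums the eigenvector equation over the vertices in two ways. It uses no eigenvalue derivatives, no compactness, and no assumption that the eigenvalue is simple. It also shows that the line search always accepts its first trial, and it gives a rate of convergence. For $k$-way cuts the same proof applies whenever the eigenvector has at least $k$ sign components. A weighted hexagon shows that the unrestricted $k$-way statement is false for $k\ge3$.

## 2 Introduction

A spectral partitioning algorithm has to turn real eigenvectors into a discrete cut. Spectral rounding, due to Miller and Tolliver [5] (see also [6, 7]), does so by weakening the edges across which an eigenvector changes sharply, recomputing the eigenvector, and repeating. Two questions arise. Does each round lower the eigenvalue? If so, can the eigenvalue stall above zero?

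Miller and Tolliver treat the first question by perturbation. An inequality on fractional averages, together with a lemma that the edge fractions are not all equal, shows that reweighting lowers the Rayleigh quotient of the old eigenvector. Differentiating a simple eigenvalue along a curve of matrices then shows that a short enough step lowers the eigenvalue [5, Lemmas 2, 3, 5, 6].

For the second question they apply the Bolzano–Weierstrass theorem twice and run one more step on a limit graph [5, Lemma 7]. That argument leaves some points open. It takes the step, including its line search, to be continuous, and the limit graph may have a repeated eigenvalue or a vertex of degree zero. We know of no other proof.

Our approach answers both questions with one inequality, so neither a curve of matrices nor a limit graph is needed.

### 2.1 Problems and Results

The convergence theorem of [5, §4.5–4.6] concerns the algorithm driven by a single eigenvector, and is argued there for the second eigenvalue. It states that if $\lambda_2<1$, then every step terminates and $\lambda_2$ tends to zero. We prove that on any graph with $n$ vertices, one full reweighting takes $\lambda_2=\lambda\in(0,1)$ to a value at most

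$$\lambda-\frac{\lambda^3(1-\lambda)^2}{8n^2}. \tag{2.1}$$

The theorem follows at once, for the same algorithm under the same hypothesis.

The text of [5] also asserts the analogue for $\lambda_k<1$. We show that this is false for every $k\ge3$, and we prove two statements that survive. Convergence holds as long as the eigenvectors have at least $k$ sign components, and a single step terminates whenever $\lambda_k$ is simple. We do not treat the offset rule sketched in [5, §4.8].

### 2.2 Sources of the Argument

The edge fractions and the reweighting rule are those of [5]. Rescaling an eigenvector separately on each sign component is the device behind the discrete nodal domain theorems of Duval and Reiner [3] and Davies *et al.* [2]. Equation 4.4 below is their identity, read on a single edge. Subtracting a constant in Lemma 1 is a standard proof of Chebyshev's sum inequality, of which [5, Lemma 2] is a form. Weighting vertices by rank in Lemma 2 amounts to summing over sweep cuts, as in proofs of the Cheeger inequality [1].

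## 3 Preliminaries

Let $G=(V,E,w)$ be a simple undirected graph on $V=\{1,\dots,n\}$, with positive edge weights and no isolated vertex. Write $W$ for its weighted adjacency matrix, $D$ for the diagonal matrix of **weighted degrees** $d_i=\sum_j w_{ij}$, and $L=D-W$ for its **Laplacian**. For any $g\in\mathbb R^n$,

$$g^TLg=\sum_{ij\in E}w_{ij}(g_i-g_j)^2,\qquad g^TDg=\sum_{ij\in E}w_{ij}(g_i^2+g_j^2), \tag{3.1}$$

where each edge is counted once.

The eigenvalues of $Lf=\lambda Df$, which are those of the normalized Laplacian, are denoted $0=\lambda_1(w)\le\dots\le\lambda_n(w)$. We use the Courant–Fischer theorem [4, §4.2] in the following form: for every subspace $U$ of dimension at least $k$,

$$\lambda_k(w)\le\max_{0\ne g\in U}\frac{g^TLg}{g^TDg}. \tag{3.2}$$

Given $f\in\mathbb R^n$, call $ij$ an **inner edge** if $f_if_j>0$, and a **boundary edge** otherwise. The **sign components** of $f$ are the connected components formed by the inner edges on the vertex set $\{i:f_i\neq0\}$. An eigenvector with positive eigenvalue satisfies $\sum_i d_if_i=0$. It therefore takes both signs and has at least two sign components.

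## 4 Spectral Rounding

§4.1 recalls the algorithm, and §4.2 distributes the eigenvector equation over the edges. §4.3 sums that equation in two ways. §4.4 and §4.5 deduce termination and convergence.

### 4.1 The `SR-Algorithm`

For an eigenvector $f$ and an edge $e=ij$, put

$$\delta_e=\frac{(f_i-f_j)^2}{f_i^2+f_j^2},\qquad r(\delta)=\frac1{1+\delta^2},\qquad w'_e=r(\delta_e)\,w_e. \tag{4.1}$$

This is the rule of [5, Equation 4.23], since $r(\delta)$ is the stereographic height $v^2/(v^2+1)$ of $v=1/\delta$. If $f_i=f_j=0$ we set $\delta_e=1$. The choice is immaterial, as such an edge contributes zero to all of our estimates. We write $L',D'$ for the matrices of $w'$.

**Algorithm 1** `SR-Step`$(w)$, for $\lambda_k(w)>0$

1. Take any eigenvector $f$ for $\lambda_k(w)$ and form $w'$ by Equation 4.1.
2. Try $\alpha=1,\frac12,\frac14,\dots$ and return the first weighting $(1-\alpha)w+\alpha w'$ whose $k$th eigenvalue is less than $\lambda_k(w)$.

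The `SR-Algorithm` iterates this step. As in [5, Lemma 7], it **converges** if the $k$th eigenvalue tends to zero.

### 4.2 Rescaled Eigenvectors: a balance equation

Throughout §4.2 and §4.3, fix an eigenpair $Lf=\lambda Df$ with $0<\lambda<1$.

**Definition 1.** *A **rescaling** of $f$ is a vector $g$ with $g_i=\theta_if_i$, where the real numbers $\theta_i$ are constant on each sign component of $f$.*

The rescalings form a vector space whose dimension is the number of sign components. Fix a rescaling $g$. For an edge $e=ij$ define

$$a_e=(g_i-g_j)^2,\qquad b_e=g_i^2+g_j^2,\qquad x_{ij}=(1-\lambda)g_i^2-\theta_i^2f_if_j,\qquad q_e=x_{ij}+x_{ji}. \tag{4.2}$$

Multiplying row $i$ of $(L-\lambda D)f=0$ by $\theta_i^2f_i$ gives the **balance equation**

$$\sum_{j:\,ij\in E}w_{ij}x_{ij}=0\qquad\text{for every vertex } i. \tag{4.3}$$

On every edge either $\theta_i=\theta_j$ or $f_if_j\le0$. Expanding the definitions therefore gives

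$$q_e=a_e-\lambda b_e-(\theta_i-\theta_j)^2f_if_j\;\ge\;a_e-\lambda b_e. \tag{4.4}$$

We also read off the following from the definitions.

- **(I)** On an inner edge, $a_e=\delta_eb_e$, $\;q_e=(\delta_e-\lambda)b_e$, and $x_{ij}-x_{ji}=(1-\lambda)(g_i^2-g_j^2)$.
- **(B)** On a boundary edge, $\delta_e\ge1$, $\;x_{ij}\ge(1-\lambda)g_i^2$, and $x_{ji}\ge(1-\lambda)g_j^2$.

### 4.3 From the Balance Equation to Rayleigh Quotients

Define the **shortfall** of an edge as $s_e=\max(\lambda-\delta_e,0)$. The first lemma says that reweighting makes progress wherever there is shortfall. The second says that shortfall cannot be scarce.

**Lemma 1.** *Every rescaling $g$ satisfies*
$$g^TL'g-\lambda\,g^TD'g\le-\frac\lambda2\sum_e w_eb_es_e^2 .$$

*Proof.* Summing Equation 4.3 over $i$ gives $\sum_ew_eq_e=0$. Together with Equation 4.4, this yields

$$g^TL'g-\lambda\,g^TD'g=\sum_ew_e\,r(\delta_e)(a_e-\lambda b_e)\le\sum_ew_e\big(r(\delta_e)-r(\lambda)\big)q_e .$$

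If $\delta_e\ge\lambda$, then $s_e=0$, and $q_e\ge0$ by (I) or (B). Since $r$ is decreasing, the term is at most zero. If $\delta_e<\lambda$, the edge is inner, so $q_e=-s_eb_e$. In this case

$$r(\delta_e)-r(\lambda)=\frac{s_e}{1+\lambda^2}\cdot\frac{\lambda+\delta_e}{1+\delta_e^2}\ge\frac{s_e}2\cdot\lambda, \tag{4.5}$$

because $\delta_e<\lambda<1$. □

**Lemma 2.** *Every rescaling $g$ satisfies*
$$\sum_ew_eb_es_e\ge\frac{\lambda(1-\lambda)}{2n}\sum_ew_eb_e .$$

*Proof.* Number the vertices so that $|g_1|\le\dots\le|g_n|$. Multiplying Equation 4.3 by $i$ and summing gives $\sum_{ij\in E}w_{ij}(i\,x_{ij}+j\,x_{ji})=0$. So it is enough to show that every edge satisfies

$$2(i\,x_{ij}+j\,x_{ji})\ge\big(\lambda(1-\lambda)-2ns_e\big)b_e. \tag{4.6}$$

On a boundary edge the left side is at least $2(1-\lambda)b_e$ by (B), which suffices. On an inner edge with $i>j$ we have $g_ig_j\ge g_j^2$, and so $g_i^2-g_j^2\ge(g_i-g_j)^2=\delta_eb_e$. Using (I) and $\delta_e\ge\lambda-s_e$,

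$$\begin{aligned}
2(i\,x_{ij}+j\,x_{ji})&=(i+j)(\delta_e-\lambda)b_e+(i-j)(1-\lambda)(g_i^2-g_j^2)\\
&\ge-(2n-1)s_eb_e+(1-\lambda)(\lambda-s_e)b_e .
\end{aligned}$$

This implies Equation 4.6. □

### 4.4 Termination of `SR-Step`

**Lemma 3.** *Let $\lambda=\lambda_k(w)\in(0,1)$, and suppose the chosen eigenvector $f$ has at least $k$ sign components, as it always does when $k=2$. Then*

$$\lambda_k(w')\le\lambda-\frac{\lambda^3(1-\lambda)^2}{8n^2}.$$

*In particular, `SR-Step` stops at $\alpha=1$ and returns $w'$.*

*Proof.* Let $g$ be a nonzero rescaling, normalized so that $g^TDg=\sum_ew_eb_e=1$. Lemma 1, the Cauchy–Schwarz inequality, and Lemma 2 give

$$\lambda\,g^TD'g-g^TL'g\ge\frac\lambda2\Big(\sum_ew_eb_es_e\Big)^2\ge\frac{\lambda^3(1-\lambda)^2}{8n^2}. \tag{4.7}$$

Since $0<w'\le w$, we have $0<g^TD'g\le1$. Divide by $g^TD'g$ and apply Equation 3.2 to $w'$, taking for $U$ the space of rescalings. □

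### 4.5 Convergence of `SR-Algorithm`

**Theorem 1.** *Let $k=2$ and $0<\lambda_2(w)<1$. However the eigenvectors are chosen, every step of the `SR-Algorithm` terminates, and the eigenvalue $\mu_t$ after $t\ge1$ steps satisfies*

$$\mu_t\le\frac{2n}{(1-\mu_0)\sqrt t},$$

*where $\mu_0$ is the initial eigenvalue. In particular, the algorithm converges. The same holds for any $k$ with $0<\lambda_k(w)<1$, provided each chosen eigenvector has at least $k$ sign components.*

*Proof.* The weights stay positive, so the components of $G$ do not change and $\mu_t>0$. By Lemma 3 and induction, every step terminates and

$$\mu_{t+1}\le\mu_t(1-c\mu_t^2),\qquad c=\frac{(1-\mu_0)^2}{8n^2}.$$

Since $(1-y)^{-2}\ge1+2y$ for $0\le y<1$, we get $\mu_{t+1}^{-2}\ge\mu_t^{-2}+2c$. Hence $\mu_t^{-2}\ge2ct$. □

If $\lambda_2(w)=0$ the graph is already disconnected, so this completes the proof of the convergence theorem.

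**Observation 1.** *The proof uses only that $r$ is decreasing, takes values in $(0,1]$, and satisfies the inequality in Equation 4.5. The rule $\mathcal R_{fa}$ of [5, Equation 4.9], applied to one eigenvector, has $r(\delta)=\lambda^2/(\lambda^2+\delta^2)$. For $\delta<\lambda$ it satisfies*
$$r(\delta)-r(\lambda)=\frac{(\lambda-\delta)(\lambda+\delta)}{2(\lambda^2+\delta^2)}\ge\frac{\lambda-\delta}{2},$$
*so Theorem 1 holds for that rule too.*

## 5 Multi-way Cuts

This section is not needed for Theorem 1. It examines the case $k\ge3$ when nothing is assumed about sign components.

### 5.1 Termination for a Simple Eigenvalue

The termination argument of [5] rests on a lemma about simple eigenvalues. Its conclusion in that setting also follows from our estimates.

**Lemma 4.** *If $\lambda_{k-1}(w)<\lambda_k(w)<1$, then `SR-Step` terminates.*

*Proof.* Let $\lambda=\lambda_k(w)$, and put $Q(h)=h^T(L-\lambda D)h$ and $Q'(h)=h^T(L'-\lambda D')h$. Lemmas 1 and 2 with $g=f$ give $Q'(f)<0$.

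Let $S$ be the unit sphere in the span of $f$ and the first $k-1$ eigenvectors. On $S$ we have $Q\le0$, with equality only at multiples of $f$. So $Q$ is bounded above by a negative constant on the compact set $\{h\in S:Q'(h)\ge0\}$. Hence $(1-\alpha)Q+\alpha Q'<0$ on all of $S$ for every small $\alpha>0$. By Equation 3.2, the line search accepts any such $\alpha$. □

### 5.2 A Graph on which Rounding Stalls

**Theorem 2.** *For every $k\ge3$ there is a graph with $\lambda_k<1$ on which every `SR-Step` terminates, but $\lambda_k>\frac12$ at every iteration. For $k=3$ the graph is connected, and all its eigenvalues remain simple.*

*Proof.* Take the cycle on $1,\dots,6$. Give weight $v$ to the edges $23$ and $56$, and weight $u$ to the other four. Put $p=u/(u+v)$. Substitution shows that

$$y=(1,\,p,\,-p,\,-1,\,-p,\,p),\qquad z=(0,\,1,\,1,\,0,\,-1,\,-1)$$

are eigenvectors with eigenvalues $1-p$ and $p$. The cycle is bipartite, so its spectrum is symmetric about 1 and equals $\{0,\,p,\,1-p,\,1+p,\,2-p,\,2\}$. If $u\ne v$, these six values are distinct and

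$$\lambda_3=\max(p,1-p)\in(\tfrac12,1).$$

The step then terminates by Lemma 4, and it uses a multiple of $y$ or of $z$. For either vector, $\delta_e$ is constant on the four edges of weight $u$ and constant on the two edges of weight $v$. So the step returns a hexagon of the same form.

It remains to keep $u\neq v$. Start with $\rho=u/v$ transcendental. For each choice of $y$ or $z$ and each trial value of $\alpha$, the new ratio is $\rho\,m(\rho)$, where $m$ is a rational function with rational coefficients. Since $0\le\delta_e\le2$, every weight is multiplied by a number in $[\frac15,1]$, so $\frac15\le m\le5$ on $(0,\infty)$. Thus $\rho\,m(\rho)$ is a nonconstant function of $\rho$, and the new ratio is again transcendental. In particular, it is never 1.

For $k>3$, add $k-3$ components, each a single edge. Each contributes the eigenvalues 0 and 2 whatever its weight, so $\lambda_k=\max(p,1-p)$ and the hexagon evolves as before. □

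Using several eigenvectors at once, as in [5, §4.3], does not rescue this example. For each $h\in\{\mathbf 1,y,z\}$, both $(h_i-h_j)^2$ and $h_i^2+h_j^2$ are constant on the two edge classes. The reweighted hexagon therefore again has the same form. All such hexagons have $\lambda_1+\lambda_2+\lambda_3=1$, so a line search on the sum or mean of these eigenvalues never accepts a step.

## References

[1] F. R. K. Chung. *Spectral Graph Theory*. CBMS Regional Conference Series in Mathematics 92. Amer. Math. Soc., 1997.

[2] E. B. Davies, G. M. L. Gladwell, J. Leydold, and P. F. Stadler. Discrete nodal domain theorems. *Linear Algebra and its Applications*, 336:51–60, 2001. Earlier version by Davies, Leydold, and Stadler: arXiv:math/0009120.

[3] A. M. Duval and V. Reiner. Perron–Frobenius type results and discrete versions of nodal domain theorems. *Linear Algebra and its Applications*, 294:259–268, 1999.

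[4] R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, 2nd edition, 2013.

[5] G. L. Miller and D. Tolliver. Graph partitioning by spectral rounding: Applications in image segmentation and clustering. Manuscript, December 11, 2007.

[6] D. Tolliver. *Spectral Rounding & Image Segmentation*. PhD thesis, Carnegie Mellon University, 2006.

[7] D. Tolliver and G. L. Miller. Graph partitioning by spectral rounding: Applications in image segmentation and clustering. In *CVPR*, 2006. doi:10.1109/CVPR.2006.129.
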